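# Bayesian Adaptation over Finitely Many Log Spline Models: A Proof without Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosal, Lember and van der Vaart (2003) mixed finitely many log spline density models, with fixed weights and nearly flat priors on bounded coefficients. They showed that the posterior contracts at rate $\sqrt{\log n}\,n^{-\beta/(2\beta+1)}$ if the true density is positive, its smoothness $\beta$ is on the list, and the coefficient bound is large enough. We give a short, self-contained proof that uses no tests, entropy bounds or sums over shells. Its only probabilistic step is Markov's inequality for one sum of squares per model. The same lemmas yield their second theorem, which removes the logarithm when the smaller models are far from the truth. They also show that, unless $\beta$ is the largest smoothness on the list, the logarithm is needed along a subsequence for some true density.

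**Key words:** Posterior distribution, rate of convergence, adaptation, log splines, marginal likelihood.

**Mathematics Subject Classifications (2020):** 62G07, 62G20, 62F15.

## 1. INTRODUCTION AND RESULTS

Let $X_1,\ldots,X_n$ be independent observations from a density $p_0$ on $[0,1]$. For densities with $\alpha$ derivatives the minimax rate of estimation is $\epsilon_{n,\alpha}=n^{-\alpha/(2\alpha+1)}$. A Bayesian who does not know $\alpha$ can build one model for each candidate value and put a prior on the candidates. Ghosal, Lember and van der Vaart (2003) proved that for log spline models this costs at most a factor $\sqrt{\log n}$ in the rate. Our aim is an elementary proof of their theorem.

The models are those of Stone (1990). Fix integers $q\ge\alpha_m\ge1$. Divide $[0,1]$ into the cells $I_k=[(k-1)/K,k/K)$, $k=1,\ldots,K$, the last one closed. Put $J=K+q-1$, and let $B=(B_1,\ldots,B_J)^T$ be the B-splines of order $q$ for the knots
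$$t_j=\Big(\frac{j-q}{K}\vee0\Big)\wedge1,\qquad j=1,\ldots,J+q.$$
The only facts about splines that we take from the literature are the following (de Boor (1978), Chapter IX).

* The $B_j$ are nonnegative, linearly independent and sum to one.
* On each cell they are polynomials of degree less than $q$, and their span contains all polynomials on $[0,1]$ of degree less than $q$.
* $B_j$ vanishes outside $[t_j,t_{j+q}]$. It is determined by $t_j,\ldots,t_{j+q}$, in a way that commutes with translation and dilation.

For $\theta\in\mathbb R^J$ set
$$p_\theta=e^{\theta^TB-\psi(\theta)},\qquad \psi(\theta)=\log\int_0^1e^{\theta^TB(x)}\,dx.$$
For $\alpha=1,\ldots,\alpha_m$ take $J=J_{n,\alpha}=\lfloor n^{1/(2\alpha+1)}\rfloor$. The model $\mathcal P_{n,\alpha}$ consists of the densities $p_\theta$ with $\theta$ in
$$\Theta_{n,\alpha}=\{\theta\in[-M,M]^J:\theta^T1=0\}.$$
Its prior $\Pi_{n,\alpha}$ is any probability measure on $\Theta_{n,\alpha}$ whose density relative to $(J-1)$-dimensional Lebesgue measure lies between $d^J$ and $D^J$. Here $M>0$ and $0<d\le D<\infty$ are fixed. The overall prior is $\Pi_n=\sum_\alpha\lambda_\alpha\Pi_{n,\alpha}$ on the disjoint union of the models, for fixed positive weights $\lambda_\alpha$ that sum to one.

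Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $h$ for the Hellinger distance. We assume that, for some $\beta\in\{1,\ldots,\alpha_m\}$,
$$p_0\in C^\beta[0,1],\qquad p_0>0,\qquad \max\log p_0-\min\log p_0<M.\tag{1}$$
The next two statements are Theorems 1 and 2 of Ghosal, Lember and van der Vaart (2003). The last part of (1) makes explicit their requirement that $M$ be sufficiently large.

**THEOREM 1.** *Under (1) there is a constant $C$ such that, in $P_0^n$-probability,*
$$\Pi_n\big(p:\|p-p_0\|\le C\sqrt{\log n}\,\epsilon_{n,\beta}\mid X_1,\ldots,X_n\big)\to1.$$

**THEOREM 2.** *Under (1), and for every sufficiently large constant $H$, Theorem 1 remains true with $\sqrt{\log n}\,\epsilon_{n,\beta}$ replaced by*
$$\epsilon^*_{n,\beta}=\begin{cases}\epsilon_{n,\beta},&\text{if }h(p_0,\mathcal P_{n,\alpha})>H\sqrt{\log n}\,\epsilon_{n,\beta}\text{ for all }\alpha>\beta,\\ \sqrt{\log n}\,\epsilon_{n,\beta},&\text{otherwise.}\end{cases}$$

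The original proof follows Ghosal, Ghosh and van der Vaart (2000). It combines local entropy bounds, the tests of Le Cam and Birgé, an exponential inequality for the denominator of the posterior, volumes of Euclidean balls and sums over Hellinger shells. It also quotes several results on splines. Ghosal, Lember and van der Vaart (2008) extend this scheme to general models. Xing (2008) replaces the tests by fractional moments, but keeps the coverings and the shells.

The proof below needs none of these. Within one model, all the functions $\log(p_\theta/p_0)$ lie in a single linear space of dimension at most $J+1$. The Cauchy–Schwarz inequality in this space bounds the log likelihood from above and below on the whole model, however badly the model fits $p_0$. The prior is handled by shrinking $\Theta_{n,\alpha}$ towards a point, so no volume has to be computed. The two spline estimates that we need are proved from one local inequality.

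Several ingredients are known. Barron and Sheu (1991) studied maximum likelihood in exponential families with the tools of our Lemma 4: the comparison of Kullback–Leibler divergence with a squared $L_2$-norm, and the sum of squared empirical coefficients in an orthonormal basis. Shen and Wasserman (2001) derive posterior rates from uniform likelihood bounds, which they obtain by entropy methods. Two-sided quadratic bounds on a log likelihood are central to Spokoiny (2012), and Atchadé (2017) applies related bounds to posteriors, together with tests. Lemma 5 is classical, and its proof is the quasi-interpolation argument (cf. de Boor and Fix (1973)). The idea that large models are eliminated by their thinly spread priors comes from the original proof. Our contribution is to show that these elementary devices suffice.

Ghosal, Lember and van der Vaart (2003) conjectured that removing the logarithm in general requires a different prior. The lemmas used for Theorem 1 confirm this.

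**THEOREM 3.** *Let $1\le\beta<\alpha_m$. For every prior as above there exist a density $p_0$ satisfying (1), a constant $c>0$ and integers $n_1<n_2<\cdots$ such that, in $P_0^n$-probability along $n=n_k$,*
$$\Pi_n\big(p:\|p-p_0\|\le c\sqrt{\log n}\,\epsilon_{n,\beta}\mid X_1,\ldots,X_n\big)\to0.$$

This contradicts Theorem 3.1 of Xing (2008), which asserts the rate $\epsilon_{n,\beta}$ for the same prior. The last step of the proof given there assumes that every model with $\alpha\ge\beta$ comes within a fixed multiple of $\epsilon_{n,\beta}$ of $p_0$. That fails for the density constructed below. Theorem 3 plays no part in the proofs of Theorems 1 and 2.

Section 2 contains four lemmas, and Section 3 derives the theorems. We mostly suppress the index $n$, and take $n$ large. Then $J_\alpha\le n\epsilon_\alpha^2\le2J_\alpha$. Constants implied by $\lesssim$, and the constants $C_0,C_1,C_2$, depend only on $q,\alpha_m,M,d,D$ and the weights. Those in $O(\cdot)$ may also depend on the function being approximated. We write $P_0f=\int fp_0$ and $\mathbb G_nf=n^{-1/2}\sum_i(f(X_i)-P_0f)$, and set
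$$g_\theta=\log\frac{p_\theta}{p_0},\qquad \rho(\theta)=(P_0g_\theta^2)^{1/2},\qquad L(\theta)=\prod_{i=1}^n\frac{p_\theta}{p_0}(X_i),$$
$$Z_\alpha=\int L\,d\Pi_\alpha,\qquad Z=\sum_\alpha\lambda_\alpha Z_\alpha.$$
A set $S\subset\Theta_\alpha$ has posterior mass $\lambda_\alpha\int_SL\,d\Pi_\alpha/Z$.

## 2. AUXILIARY LEMMAS

Assume (1) throughout. If $p$ is a density and $a$ is a constant, then
$$\|\theta^TB+a-\log p\|_\infty\le\delta\quad\Longrightarrow\quad\|\log(p_\theta/p)\|_\infty\le2\delta,\tag{2}$$
because exponentiating and integrating gives $|\psi(\theta)+a|\le\delta$. Since $\|\theta^TB\|_\infty\le\|\theta\|_\infty$, it follows that
$$\|g_\theta-g_{\theta'}\|_\infty\le2\|\theta-\theta'\|_\infty,\tag{3}$$
and, taking $p=1$, that $|\log p_\theta|\le2M$ for $\theta\in\Theta_\alpha$. Also $|\log p_0|\le M$, as $p_0$ takes the value 1 somewhere. By the mean value theorem, the distances $\|p_\theta-p_0\|$, $h(p_\theta,p_0)$, $\|g_\theta\|$ and $\rho(\theta)$ therefore agree up to factors depending only on $M$. We work with $\rho$.

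The first lemma replaces both the tests and the usual probability bound for the denominator.

**LEMMA 4.** *Let $\kappa=e^{3M}$. There are random variables $W_\alpha\ge0$ with $\mathrm E_0W_\alpha\le J_\alpha+1$ such that, for all $\theta\in\Theta_\alpha$,*
$$-\kappa n\rho^2(\theta)-\kappa W_\alpha\le\log L(\theta)\le-\frac{n\rho^2(\theta)}{4\kappa}+\kappa W_\alpha.$$

*Proof.* Apply the Gram–Schmidt procedure in $L_2(P_0)$ to $B_1,\ldots,B_J,\log p_0$. This gives at most $J+1$ orthonormal functions $e_j$. Put $W_\alpha=\sum_j(\mathbb G_ne_j)^2$. Each term has mean $\operatorname{var}e_j(X_1)\le1$.

The constants lie in the span of the $e_j$, and hence so does $g=g_\theta$. Its coefficient vector has Euclidean length $\rho=\rho(\theta)$. By the Cauchy–Schwarz inequality,
$$\sqrt n\,|\mathbb G_ng|\le\rho\sqrt{nW_\alpha}\le\frac{n\rho^2}{4\kappa}+\kappa W_\alpha.$$
Since $P_0e^g=1$, we have $-P_0g=P_0(e^g-1-g)$. By Taylor's formula and $|g|\le3M$, this lies between $\rho^2/(2\kappa)$ and $\kappa\rho^2/2$. Insert these bounds in $\log L(\theta)=nP_0g+\sqrt n\,\mathbb G_ng$. ∎

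The next two lemmas do not involve the data.

**LEMMA 5.** *(i) For every $\theta\in\mathbb R^J$ we have $\|\theta\|_\infty\lesssim\sqrt J\,\|\theta^TB\|$.*

*(ii) Let $\alpha\in\{1,\ldots,\alpha_m\}$ and $f\in C^\alpha[0,1]$, with $\max f-\min f<M$. Then there are $\theta\in\Theta_\alpha$ and $a\in\mathbb R$ such that $\|\theta^TB+a-f\|_\infty=O(\epsilon_\alpha)$.*

*Proof.* Only $B_k,\ldots,B_{k+q-1}$ can be nonzero on $I_k$. On this cell these $q$ functions span the polynomials of degree less than $q$, so they form a basis of them. Rescaling $I_k$ to the unit interval turns their knots into integers in $[-q,q]$. Thus only finitely many bases occur as $k$ and $K$ vary. Equivalence of norms in dimension $q$ gives
$$\theta_j^2\lesssim K\int_{I_k}(\theta^TB)^2\le\sup_{I_k}(\theta^TB)^2,\qquad k\le j<k+q.\tag{4}$$
The first inequality implies (i).

For (ii), let $Q_y$ be the Taylor polynomial of $f$ at $y$ of degree $\alpha-1$, and write $Q_y=\sum_j\tau_j(y)B_j$. Put $x_j=(j/K)\wedge1$ and $\xi_j=\tau_j(x_j)$.

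Let $x\in I_k$ and $k\le j<k+q$. Both $x$ and $x_j$ are within $q/K$ of every point of $I_k$. Hence $Q_x$ and $Q_{x_j}$ both equal $f+O(K^{-\alpha})$ on $I_k$, and $Q_{x_j}=f(x_j)+O(K^{-1})$ there. Applying (4) to $Q_{x_j}-Q_x$ and to $Q_{x_j}-f(x_j)$, we find, uniformly,
$$\xi_j-\tau_j(x)=O(K^{-\alpha}),\qquad \xi_j-f(x_j)=O(K^{-1}).$$
Since $f(x)=Q_x(x)$, the first relation gives
$$\xi^TB(x)-f(x)=\sum_j\big(\xi_j-\tau_j(x)\big)B_j(x)=O(K^{-\alpha})=O(\epsilon_\alpha).$$
Let $a$ be the average of the $\xi_j$, and put $\theta=\xi-a1$. By the second relation $\|\theta\|_\infty\le\max f-\min f+O(K^{-1})$, which is eventually less than $M$. ∎

**LEMMA 6.** *Let $J=J_\alpha$.*

*(i) For $\theta^*\in\Theta_\alpha$ and $0<t\le1$, put $T\theta=\theta^*+t(\theta-\theta^*)$. Then, for every measurable $F\ge0$,*
$$\int F\,d\Pi_\alpha\ge(td/D)^J\int F(T\theta)\,d\Pi_\alpha(\theta).$$

*(ii) For every $r>0$ we have $\Pi_\alpha(\rho\le r)\le(C_0\sqrt J\,r)^{J-1}$.*

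*Proof.* By convexity $T$ maps $\Theta_\alpha$ into itself, and its Jacobian is $t^{J-1}\ge t^J$. A change of variables and the bounds on the prior density give (i).

For (ii), suppose that $\rho(\theta)\le r$ and $\rho(\theta')\le r$. For some constant $a$ we have $g_\theta-g_{\theta'}=(\theta-\theta'+a1)^TB$. Lemma 5(i) yields $\|\theta-\theta'+a1\|_\infty\lesssim\sqrt J\,r$. The coordinates of this vector average to $a$, so also $\|\theta-\theta'\|_\infty\lesssim\sqrt J\,r$.

Thus $\{\rho\le r\}$ lies in a translate of $s\Theta_\alpha$, with $s\lesssim\sqrt J\,r$. Because $d^J\operatorname{vol}(\Theta_\alpha)\le1$, its prior mass is at most $(D/d)^Js^{J-1}\le(sD^2/d^2)^{J-1}$. ∎

We now bound the marginal likelihoods. Let
$$\delta_\alpha=\min_{\theta\in\Theta_\alpha}\|g_\theta\|_\infty,\qquad A_n=\big\{W_\alpha\le J_\alpha\sqrt{\log n}\text{ for all }\alpha\big\}.$$
By Markov's inequality, $P_0^n(A_n)\ge1-2\alpha_m/\sqrt{\log n}\to1$.

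**LEMMA 7.** *For large $n$, on the event $A_n$, for every $\alpha$,*
$$-C_1\big(n\delta_\alpha^2+J_\alpha\log n\big)\le\log Z_\alpha\le-\tfrac1{13}J_\alpha\log n.$$

*Proof.* For the lower bound, use Lemma 6(i) with $F=L$, $t=1/n$ and a point $\theta^*$ attaining $\delta_\alpha$. By (3), $\rho(T\theta)\le\delta_\alpha+4M/n$ for all $\theta\in\Theta_\alpha$. Lemma 4 then gives
$$\log Z_\alpha\ge-J_\alpha\log(nD/d)-\kappa n(\delta_\alpha+4M/n)^2-\kappa W_\alpha,$$
which is of the required form.

For the upper bound, split the integral at $\rho=n^{-1/4}$. Since $J_\alpha\le n^{1/3}$, Lemmas 4 and 6(ii) give
$$Z_\alpha\le e^{\kappa W_\alpha}\Big((C_0n^{-1/12})^{J_\alpha-1}+e^{-\sqrt n/(4\kappa)}\Big).$$
Here $J_\alpha\to\infty$, $W_\alpha=o(J_\alpha\log n)$ and $J_\alpha\log n=o(\sqrt n)$. The logarithm of the right side is therefore $-(1/12+o(1))J_\alpha\log n$. ∎

## 3. PROOFS OF MAIN RESULTS

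Put $r_n=\sqrt{\log n}\,\epsilon_{n,\beta}$ and $N=J_\beta\log n$, so that $N\le nr_n^2\le2N$. We argue on the event $A_n$.

*Proof of Theorem 1.* Lemma 5(ii) for $f=\log p_0$, together with (2), shows that $\delta_\beta=O(\epsilon_\beta)$. Hence $n\delta_\beta^2=o(N)$, and Lemma 7 gives $Z\ge\lambda_\beta Z_\beta\ge e^{-C_2N}$.

If $\alpha<\beta$, then $J_\alpha/J_\beta\to\infty$. By Lemma 7 the posterior mass of the entire model $\alpha$ is at most
$$\exp\big(C_2N-\tfrac1{13}J_\alpha\log n\big)\to0.\tag{5}$$

If $\alpha\ge\beta$, then $W_\alpha=o(N)$. By Lemma 4 the posterior mass of $\{\theta\in\Theta_\alpha:\rho(\theta)>Rr_n\}$ is at most
$$\exp\Big(C_2N-\frac{R^2N}{4\kappa}+o(N)\Big).$$
This tends to zero when $R^2>4\kappa C_2$. Summing over the finitely many $\alpha$ completes the proof. ∎

*Proof of Theorem 2.* By Theorem 1 we need only consider those $n$ for which $h(p_0,\mathcal P_\alpha)>Hr_n$ for all $\alpha>\beta$. If $H$ is large, Theorem 1 shows that the posterior mass of these models tends to zero. So does that of the models $\alpha<\beta$, by (5). It remains to prove that, for some constant $R$, in probability,
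$$\frac1{Z_\beta}\int_{\rho>R\epsilon_\beta}L\,d\Pi_\beta\to0.\tag{6}$$

Write $J=J_\beta$. We first sharpen the bound on $W_\beta$. By Lemma 5(i), every spline $s=\theta^TB$ satisfies $\|s\|_\infty^2\lesssim JP_0s^2$. The choice $s=\sum_{j\le J}e_j(x)e_j$ shows that $\sum_{j\le J}e_j(x)^2\lesssim J$ for every $x$. The independent centred vectors $Y_i=(e_j(X_i)-P_0e_j)_{j\le J}$ thus satisfy $Y_i^TY_i\lesssim J$, and their covariance matrix is at most the identity. Now
$$W_\beta=\frac1n\sum_iY_i^TY_i+\frac1n\sum_{i\ne l}Y_i^TY_l+(\mathbb G_ne_{J+1})^2,$$
where the last term is absent if $\log p_0$ is a spline. The first term is $\lesssim J$. The second has second moment at most $2\mathrm E_0(Y_1^TY_2)^2\le2J$, and the third has mean at most 1. Hence $W_\beta\lesssim J$ on events of probability tending to one, to which we restrict.

Next we compare $L(\theta)$ with $L(T\theta)$, where $T$ is as in Lemma 6(i), with $\theta^*$ attaining $\delta_\beta$ and $t=1/(8\kappa)$. For $u=(1-t)g_{\theta^*}+tg_\theta$ we have $g_{T\theta}=u-\log P_0e^u$. Convexity of the exponential gives $P_0u\le\log P_0e^u\le0$. Therefore
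$$\rho(T\theta)\le2(P_0u^2)^{1/2}\le2\delta_\beta+2t\rho(\theta).$$
By the two inequalities of Lemma 4, uniformly in $\theta\in\Theta_\beta$,
$$\log\frac{L(\theta)}{L(T\theta)}\le-\frac{n\rho^2(\theta)}{4\kappa}+8\kappa n\big(\delta_\beta^2+t^2\rho^2(\theta)\big)+2\kappa W_\beta=-\frac{n\rho^2(\theta)}{8\kappa}+O(J).$$
Lemma 6(i) gives $\int L(T\theta)\,d\Pi_\beta(\theta)\le e^{O(J)}Z_\beta$. The left side of (6) is thus at most $\exp(-R^2J/(8\kappa)+O(J))$, which tends to zero for large $R$. ∎

*Proof of Theorem 3.* We construct a density with oscillations that the smaller models cannot follow, but that are too weak to make the posterior prefer a larger model. Put $\gamma=\beta+1$. Fix $\eta>0$ with $18C_1\eta^2<1/14$; recall that $C_1$ does not depend on $p_0$. Define
$$a_k=\eta r_{n_k},\qquad m_k=\big\lfloor n_k^{1/(2\beta+2)}\big\rfloor,\qquad f_k(x)=\sum_{l=1}^ka_l\cos(2\pi m_lx),\qquad f_0=0.$$
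We have $r_nn^{\beta/(2\beta+2)}\to0$ and $\epsilon_{n,\gamma}=o(r_n)$. We can therefore choose $n_1<n_2<\cdots$ successively so large that:

* $a_km_k^\beta\le2^{-k-2}M$, and $a_k\le a_{k-1}/k$ if $k\ge2$;
* $\|s_k-f_{k-1}\|_\infty\le a_k/k$ for some $s_k=\theta^TB+a$ with $\theta\in\Theta_{n_k,\gamma}$ and $a\in\mathbb R$.

For the second requirement, apply Lemma 5(ii) to the smooth function $f_{k-1}$, which is bounded by $M/4$.

By the first requirement, $f_k$ converges in $C^\beta[0,1]$ to a function $f$ with $\|f\|_\infty\le M/4$ and $\|f-f_k\|_\infty\le a_k/k$. Hence $p_0=e^f/\int e^f$ satisfies (1). Since $\|f\|_\infty\le2a_1$, we can even make $\|\log p_0\|_\infty$ arbitrarily small by taking $n_1$ large. After absorbing the normalizing constant into $s_k$, we have
$$\big\|\log p_0-s_k-a_k\cos(2\pi m_k\,\cdot)\big\|_\infty\le2a_k/k.\tag{7}$$

Let $n=n_k$ with $k$ large. By (7) and (2), $\delta_\gamma\le3a_k$, so that $n\delta_\gamma^2\le18\eta^2N$. As $J_\gamma\log n=o(N)$, Lemma 7 gives $Z\ge\lambda_\gamma Z_\gamma\ge e^{-N/14}$. The same lemma gives $Z_\alpha\le e^{-N/13}$ for $\alpha\le\beta$. The posterior therefore concentrates on the models $\alpha>\beta$.

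Take any $\theta$ in one of these models. The function $v=\log p_\theta-s_k$ is piecewise polynomial of degree less than $q$, with at most $2J_\gamma$ pieces. It changes sign at most $2qJ_\gamma=o(m_k)$ times. So on all but $o(m_k)$ of the $m_k$ periods of the cosine, either $v\ge0$ throughout or $v\le0$ throughout. On half of such a period the cosine has the opposite sign, and this half contributes at least $a_k^2/(4m_k)$ to $\|v-a_k\cos(2\pi m_k\,\cdot)\|^2$. With (7) we obtain, uniformly in $\theta$,
$$\|g_\theta\|\ge\big(\tfrac12-o(1)\big)a_k.$$
Since $\|p_\theta-p_0\|\ge e^{-2M}\|g_\theta\|$, the theorem holds with $c=e^{-2M}\eta/3$. ∎
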